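\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\X}{\overline{X}}
\newcommand{\R}{\overline{r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{kl}}

\title{Open Loop Execution of Tree Search up to the Optimal Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that has built a search tree with $n$ simulations can save computation by executing several recommended actions in a row. For Open Loop UCT, Lecarpentier et al.\ bounded the probability of a wrong action at depth $d$ by a negative power of the $d$-fold logarithm of $n$, assuming a tail inequality for the return estimates. We show that depth need only divide the budget by $d+1$. Firstly, for the unmodified algorithm, their assumption yields a polynomial rate at every fixed depth, and without it we obtain bounds in which the number of logarithms does not grow with $d$. Secondly, changing only the exploration term makes all the actions up to depth $d$ optimal with probability $1-C(d+1)e^{-cn/(d+1)}$, so that $\Omega(n/\ln n)$ actions can be executed. Finally, we prove that no planner improves the order of this exponent or of this depth.
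\end{abstract}

\section{Introduction}

Planners such as UCT \citep{ks} usually apply one action and discard their tree. \citet{lec} proposed to keep following the tree instead, and analysed this for Open Loop UCT (OLUCT). With a budget of $n$ simulations, their main theorem bounds the probability of a suboptimal recommendation at depth $d$ by
\begin{equation}\label{eq:old}
\varphi^d(n)^{-\frac{\rho}{2}(\delta^d)^2},\qquad \varphi(t)=\lceil\rho\ln t\rceil ,
\end{equation}
where $\varphi^d$ is the $d$-th iterate, $\delta^d$ is the action gap at depth $d$ and $\rho$ is a constant. Each level costs one logarithm, so the bound stops vanishing at a depth of about $\log^*n$. Its proof also assumes that the return estimates obey Hoeffding's inequality. \citet{shah}, building on \citet{ams}, explain why such an assumption is not justified for UCT.

Other guarantees mostly concern the root. \citet{shah} prove polynomial concentration for UCT with a polynomial bonus and a fixed depth, and BRUE \citep{brue} has an exponential rate for a finite horizon. \citet{olop} and \citet{klolop} give polynomial simple regret bounds for open loop planning. Since a mistake at depth $d$ is discounted by $\gamma^d$, value guarantees of that order cannot see beyond depth $O(\ln n)$. One can go deeper by running a separate search for each action, as in GORP \citep{gorp}, but this says nothing about the branch of a single UCT tree, nor about what is optimal. \citet{kong} give conditions for safely skipping re-planning in POMDPs, a question complementary to ours.

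In this paper, we determine how the guarantee must decay with depth when the action gaps are bounded below. We make three contributions.
(1) We prove a failure bound for OLUCT with a general exploration term (Sections~\ref{sec:algo} and~\ref{sec:theory}). It needs no tail assumption and no depth limit. For the original algorithm it removes the loss of a logarithm per level.
(2) We give an exploration term with failure probability $C(d+1)e^{-cw_dn}$ at all depths at once, for any non-increasing summable sequence $(w_d)$.
(3) We show that summability is necessary for every planner, and that no planner is reliable beyond depth $O(n/\ln n)$ (Section~\ref{sec:lower}).

\section{Background}

\subsection{Markov Decision Process}
We consider an MDP with an arbitrary state space, an initial state $s_0$, actions $1,\dots,K$ with $K\ge2$, rewards in $[0,1]$ and a discount factor $\gamma\in[0,1)$. Terminal states are treated as absorbing with zero reward. Returns lie in $[0,B]$, where $B=1/(1-\gamma)$.

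\subsection{Tree Representation}
A node is a finite action sequence $v$, with depth $|v|$ and children $va$. Two nodes are \textbf{incomparable} if neither is a prefix of the other. For a non-root node, let $\mu(v)$ be the expected reward of the last step when $v$ is played from $s_0$. The open loop values are the bounded solution of
\[
Q(v)=\mu(v)+\gamma V(v),\qquad V(v)=\max_aQ(va).
\]
An action is \textbf{optimal} at $v$ if it maximizes $Q(va)$. The \textbf{gap} of $v$ is the difference between the two largest of these $K$ values. \citet{lec} define their gaps through the limits of the return estimates. We show in the proof of Corollary~\ref{cor:log} that these limits are the $Q(va)$, so the two notions agree. The optimal branch $v_0,v_1,\dots$ starts at the root and follows optimal actions.

\subsection{Open Loop UCT}
Each iteration samples a fresh trajectory from $s_0$. It descends the tree until it takes an untried action, adds the resulting node, and ends with a roll-out of bounded length under any default policy. Every non-root node on the path records the reward of the transition into it and the discounted return from that transition on. We write $\R_u(v)$ and $\X_u(v)$ for the averages of the first $u$ rewards and returns recorded at $v$.

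Each visit to $v$, except the one that adds it to the tree, makes a \textbf{selection} at $v$. Let $T_a(t)$ count the choices of $a$ among the first $t$ selections. The first $K$ selections try each action once. For $t\ge K$, selection $t+1$ maximizes $\X_{T_a(t)}(va)+2C_p\sqrt{\ln t/T_a(t)}$, where $C_p>0$. Ties are broken without looking at the current trajectory. Hence \emph{the path of an iteration is determined before its transitions are sampled}, and the reward at $v$ has conditional mean $\mu(v)$.

After $n$ iterations, the recommended branch starts at the root and repeatedly takes the action with the largest estimate. Let $b(d)$ be the number of visits to its node of depth $d$. A \textbf{failure at depth $d$} means that the action recommended there is suboptimal or undefined. We write $p_d$ for its probability, which is the quantity bounded in \eqref{eq:old}. We write $q_d\ge p_d$ for the probability of a failure at some depth $j\le d$.

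\section{OLUCT with an Exploration Schedule}\label{sec:algo}

\subsection{Description}
A \textbf{schedule} is a sequence $g_0\ge g_1\ge\cdots$ of non-decreasing functions from $[0,\infty)$ to $[0,\infty)$. At a node $v$ of depth $j$, we let selection $t+1$ maximize
\begin{equation}\label{eq:index}
\X_{T_a(t)}(va)+\sqrt{g_j(t)/T_a(t)} .
\end{equation}
The rest of the algorithm is unchanged. Given a lower bound $\delta\in(0,B]$ on the gaps, we use throughout the constants
\[
h=\min\{k\ge1:\gamma^kB\le\delta/8\},\qquad \eta=\frac{\delta}{24B}.
\]

\subsection{Choice of the Schedule}
We study three schedules, writing $\ln^+t=\ln\max\{t,1\}$.

\textbf{Logarithmic schedule.} Taking $g_j(t)=4C_p^2\ln^+t$ gives the original OLUCT.

\textbf{Parameter-free schedule.} Taking $g_j(t)=\exp\sqrt{\ln^+t}$ requires no knowledge of $n$, $d$ or $\delta$.

\textbf{Capped schedule.} Given weights $w_0\ge w_1\ge\dots\ge0$ with $\sum_jw_j\le1$, take
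\[
g_j(t)=\min\Big\{\frac{\eta^2t}{K},\ \lambda n\,w_{\max\{j-h,0\}}\Big\},\qquad \lambda=\frac{\delta^2}{16K(h+1)} .
\]
An exploration level proportional to the budget is the idea of UCB-E \citep{abm}. The first term keeps exploration from biasing the averages of rarely visited sub-trees.

\section{Theoretical Analysis}\label{sec:theory}

The bound \eqref{eq:old} credits the recommended child with the visits guaranteed to the least visited child. We show that it inherits almost the whole budget. The argument has four steps. Lemma~\ref{lem:count} bounds the number of trials of every action. Lemma~\ref{lem:level} shows that estimation errors contract from one level to the one above. Lemma~\ref{lem:noise} deduces that an estimate is accurate when the \emph{rewards} in the next $h$ levels are, which replaces the tail assumption. Lemma~\ref{lem:budget} shows that the budget then decreases additively along the optimal branch. We repeatedly inspect the last selection of an action, a standard device in the analysis of UCB methods \citep[see e.g.][]{cm,ams}.

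Statements about the $u$-th visit or the $t$-th selection refer only to those that take place. We define the non-decreasing functions
\[
f_j(t)=\min\Big\{\frac{t}{8K},\ \frac{g_j(t/(2K))}{4B^2}\Big\},\qquad F(x)=f_{d+h}\Big(\frac{\eta x}{2B}\Big),
\]
where $d$ is the depth under study. Note that $f_{j+1}\le f_j$ and $F(x)\le x$. We write $F^k$ and $\ln^{(k)}$ for $k$-fold iterates, with $\ln^{(0)}x=x$.

\begin{lemma}\label{lem:count}
\textbf{Number of trials.} At a node of depth $j$, $T_a(t)\ge f_j(t)$ for all $a$ and all $t\ge2K$.
\end{lemma}

\begin{proof}
Let $a'$ be a most selected action, so that $T_{a'}(t)\ge t/K\ge2$. Let $s+1\le t$ be its last selection. Then $s\ge K$ and $s\ge T_{a'}(s)\ge t/(2K)$. By \eqref{eq:index}, for every $a$,
\[
\sqrt{g_j(s)/T_a(s)}\le B+\sqrt{g_j(s)/T_{a'}(s)} .
\]
If the last root is at most $B$, then $T_a(s)\ge g_j(s)/(4B^2)$. Otherwise $T_a(s)\ge T_{a'}(s)/4\ge t/(8K)$.
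\end{proof}

\begin{lemma}\label{lem:level}
\textbf{Contraction of the error.} Let $v$ have depth $j\ge1$, and let $\tau\ge2K$ and $\eps\ge0$ be real. Suppose that $|\X_u(va)-Q(va)|\le\eps$ for all $a$ and all $u\ge f_j(\tau)$. Then, for all $u\ge\tau+1$,
\[
|\X_u(v)-Q(v)|\le|\R_u(v)-\mu(v)|+\gamma\eps+\frac{2B\tau}{u}+\sqrt{\frac{Kg_j(u)}{u}} .
\]
\end{lemma}

\begin{proof}
Put $t=u-1$ and $V=V(v)$. Let $Y_a$ be the sum of the first $T_a(t)$ returns at $va$, and let $Z\in[0,B]$ be the roll-out return of the first visit to $v$. Then
\begin{equation}\label{eq:backup}
u\X_u(v)=u\R_u(v)+\gamma\Big(Z+\sum_aY_a\Big).
\end{equation}
By Lemma~\ref{lem:count}, all $K$ estimates are $\eps$-accurate after any number $s\ge\tau$ of selections. In particular $Z+\sum_aY_a\le B+u(V+\eps)$.

For the lower bound, let $s+1\le t$ be the last selection of $a$. The actions with $s<\tau$ account for at most $\tau+1$ selections in total, and each satisfies $Y_a\ge0\ge T_a(t)(V-\eps)-BT_a(t)$. If $s\ge\tau$, the index of $a$ at that selection was at least the estimate of an optimal action, hence at least $V-\eps$. As $T_a(s)=T_a(t)-1$,
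\[
Y_a\ge T_a(s)(V-\eps)-\sqrt{g_j(s)T_a(s)}\ge T_a(t)(V-\eps)-B-\sqrt{g_j(u)T_a(t)} .
\]
Summing over $a$ with the Cauchy--Schwarz inequality, and using $t(V-\eps)\ge u(V-\eps)-B$, gives
\[
\sum_aY_a\ge u(V-\eps)-B(\tau+K+2)-\sqrt{Kug_j(u)} .
\]
Since $K+2\le\tau$, inserting both bounds in \eqref{eq:backup} proves the claim.
\end{proof}

For a non-root node $v$ and a real $m\ge1$, let $L_m(v)$ be the event that $|\R_u(y)-\mu(y)|>\eta$ for some $u\ge m$ and some node $y$ lying $0,1,\dots,h-1$ levels below $v$. Put $\beta(m)=2K^he^{-2\eta^2m}$.

\begin{lemma}\label{lem:noise}
\textbf{Accuracy of the estimates.}
\begin{enumerate}
\item[(i)] If $z_1,\dots,z_k$ are fixed, pairwise incomparable, non-root nodes, then $P\big(\bigcap_iL_m(z_i)\big)\le\beta(m)^k$.
\item[(ii)] Let $m=F^h(x)\ge1$, and suppose that $Kg_0(u)\le\eta^2u$ for all $u\ge m$. If $1\le|v|\le d+1$ and $L_m(v)$ does not occur, then $|\X_u(v)-Q(v)|\le\delta/4$ for all $u\ge F(x)$.
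\end{enumerate}
\end{lemma}

\begin{proof}
(i) For each $i$, choose a node $y_i$ fewer than $h$ levels below $z_i$ and a sign $\sigma_i$. There are at most $(2K^h)^k$ choices. After $u$ visits to $y_i$, set
\[
W_i=\exp\big(4\eta\sigma_iu(\R_u(y_i)-\mu(y_i))-2\eta^2u\big),
\]
starting from $W_i=1$. Freeze $W_i$ at the first $u\ge m$ with $\sigma_i(\R_u(y_i)-\mu(y_i))>\eta$. Its value is then at least $e^{2\eta^2m}$. The path of an iteration is fixed before sampling and contains at most one $y_i$. By Hoeffding's lemma, $\prod_iW_i$ is therefore a non-negative supermartingale over the iterations. By Ville's inequality, all the factors freeze with probability at most $e^{-2\eta^2mk}$. A union bound concludes.

(ii) Put $m_k=F^{k+1}(x)$, so that $m_0\ge\dots\ge m_{h-1}=m$. Put $\eps_h=B$ and $\eps_k=3\eta+\gamma\eps_{k+1}$. We show by downward induction on $k\le h-1$ that every node $y$ lying $k$ levels below $v$ satisfies $|\X_u(y)-Q(y)|\le\eps_k$ for all $u\ge m_k$.

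For $k=h-1$, this holds because $\X_u(y)-\R_u(y)$ and $Q(y)-\mu(y)$ both lie in $[0,\gamma B]$. For $k<h-1$, let $\tau=\eta m_k/(2B)$. As $|y|\le d+h$, we have $f_{|y|}(\tau)\ge m_{k+1}\ge1$. This forces $\tau\ge8K$, and $m_k\ge48\tau\ge\tau+1$. Lemma~\ref{lem:level} thus applies with $\eps=\eps_{k+1}$. For $u\ge m_k$, each of its three other terms is at most $\eta$, which completes the induction. Finally, $\eps_0\le3\eta B+\gamma^hB\le\delta/4$.
\end{proof}

\begin{lemma}\label{lem:budget}
\textbf{Additive loss of budget.} Suppose that $v_0,\dots,v_d$ have gap at least $\delta$. Let $0<\eps<\delta/2$ and $\tau=n/(4(d+1))$, and assume that
\[
\tau\ge2K,\qquad 4K\sum_{j<d}g_j(n)\le(\delta-2\eps)^2n .
\]
Suppose that at each $v_j$ with $j\le d$, all $K$ estimates are $\eps$-accurate after any number $t\ge\tau$ of selections. Then there is no failure at depths $0,\dots,d$, and $b(d)\ge n/4$.
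\end{lemma}

\begin{proof}
Let $t_j$ be the final number of selections at $v_j$, so that $t_0=n$. Let $s+1$ be the last selection of a suboptimal action $a$ at $v_j$. The actions with $s<\tau$ account for at most $\tau+1$ selections in total. If $s\ge\tau$, then \eqref{eq:index} gives $\sqrt{g_j(s)/T_a(s)}\ge\delta-2\eps$, so $a$ is selected at most $1+g_j(n)/(\delta-2\eps)^2$ times. All the remaining selections visit $v_{j+1}$, and one of them creates it. Since $K+1\le\tau$,
\[
t_{j+1}\ge t_j-2\tau-\frac{Kg_j(n)}{(\delta-2\eps)^2} .
\]
Summing gives $t_j\ge n-n/2-n/4=n/4\ge\tau$ for all $j\le d$. The final estimates at $v_j$ are thus $\eps$-accurate, and the optimal action has the largest one.
\end{proof}

\begin{thm}\label{thm:main}
\textbf{Failure probability up to depth $d$.} Suppose that $v_0,\dots,v_d$ have gap at least $\delta$, and let $m=F^h\big(n/(d+1)\big)$. If the schedule satisfies
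\begin{equation}\label{eq:cond}
16K\sum_{j<d}g_j(n)\le\delta^2n\qquad\text{and}\qquad Kg_0(u)\le\eta^2u\ \text{ for all }u\ge m,
\end{equation}
then
\[
p_d\le q_d\le2(d+1)K^{h+1}e^{-2\eta^2m} .
\]
\end{thm}

\begin{proof}
If $m<1$, the bound exceeds one. Otherwise put $x=n/(d+1)$ and $\tau=x/4$. For $j\le d$ we have $f_j(\tau)\ge F(x)\ge1$, hence $\tau\ge8K$. By Lemma~\ref{lem:noise}(i) with $k=1$, with probability at least $1-K(d+1)\beta(m)$, none of the events $L_m(v_ja)$ with $j\le d$ occurs. In that case, Lemmas~\ref{lem:count} and~\ref{lem:noise}(ii) show that the estimates at $v_j$ are $\delta/4$-accurate after any $t\ge\tau$ selections. Lemma~\ref{lem:budget} with $\eps=\delta/4$ concludes.
\end{proof}

The number $h$ of compositions is set by the gap and the discount factor, and no longer by the depth. We first apply this to the algorithm of \citet{lec}.

\begin{cor}\label{cor:log}
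\textbf{Original OLUCT.} Use the logarithmic schedule, and suppose that $v_0,\dots,v_d$ have gap at least $\delta$. Put $c_0=2\eta^2C_p^2/B^2$.
\begin{enumerate}
\item[(a)] There are $C$ and $n_0$, depending only on $K,\gamma,\delta,C_p$, such that for $n\ge n_0$ and $d\le\delta^2n/(64KC_p^2\ln n)$,
\[
q_d\le C(d+1)\Big(\ln^{(h-1)}\frac{n}{d+1}\Big)^{-c_0}.
\]
\item[(b)] If the reward at every node $v$ is almost surely within $\eta$ of $\mu(v)$, then $q_d=0$ in the same range.
\item[(c)] Let $\rho>0$ be such that $T_a(t)\ge\rho\ln t$ for all $t$ above some constant. Assume Hoeffding's inequality $P(|\X_u(v)-\E\X_u(v)|\ge y)\le2e^{-2uy^2}$, for all $u$ and $y>0$, at the children $v$ of $v_0,\dots,v_d$. Then, for fixed $d$,
\[
q_d\le n^{-\frac{\rho}{2}\delta^2+o(1)} .
\]
\end{enumerate}
\end{cor}

\begin{proof}
(a) As $x\to\infty$, $F(x)=(C_p/B)^2\ln x+O(1)$. By induction, $F^h(x)=(C_p/B)^2\ln^{(h)}x+O(1)$. The range of $d$ is the first condition in \eqref{eq:cond}. In this range $n/(d+1)\to\infty$ uniformly, so the second condition holds for large $n$. We apply Theorem~\ref{thm:main}.

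(b) The events $L_m(v)$ in the proof of Theorem~\ref{thm:main} have probability zero.

(c) Let the algorithm run forever. By Lemma~\ref{lem:count} every node is visited infinitely often, and $\R_u(v)\to\mu(v)$ almost surely. Let $\eps^*=\sup_v\limsup_u|\X_u(v)-Q(v)|\le B$. Lemma~\ref{lem:level}, applied at each node with any $\eps>\eps^*$ and a large enough $\tau$, gives $\eps^*\le\gamma\eps^*$. Hence $\X_u(v)\to Q(v)$ almost surely and in mean.

Now fix $\eps<\delta/2$. The numerical conditions of Lemma~\ref{lem:budget} hold for large $n$. Its accuracy condition fails only if $|\X_u(v_ja)-Q(v_ja)|>\eps$ for some $j\le d$, some $a$ and some $u\ge\rho\ln\tau$. This has probability at most
\[
K(d+1)\sum_{u\ge\rho\ln\tau}2e^{-2u(\eps-o(1))^2}\le n^{-2\rho\eps^2+o(1)} .
\]
We let $\eps$ tend to $\delta/2$.
\end{proof}

Part (c) is the direct comparison with \eqref{eq:old}: under the tail assumption, the polynomial rate claimed for the root holds at every fixed depth. Part (a) drops the assumption and still decays faster than \eqref{eq:old} for every fixed $d\ge h$. Part (b) supports the claim of \citet{lec} that open loop execution suits environments with little randomness. Its range has the right order: by Lemma~\ref{lem:count}, a branch loses $\Omega(\ln n)$ visits per level until fewer than $\sqrt n$ remain, so the whole tree has height $O(n/\ln n)$.

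The other two schedules give much faster rates at any noise level.

\begin{cor}\label{cor:fast}
\textbf{Modified exploration.} Suppose that $v_0,\dots,v_d$ have gap at least $\delta$.
\begin{enumerate}
\item[(a)] With the parameter-free schedule and $d=\lfloor ne^{-2\sqrt{\ln n}}\rfloor=n^{1-o(1)}$, $q_d$ tends to zero faster than any power of $n$.
\item[(b)] There is $c=c(K,\gamma,\delta)>0$ such that, with the capped schedule, for all $n$ and $d$,
\[
q_d\le2(d+1)K^{h+1}e^{-cw_dn} .
\]
In particular, the weights $w_0=\dots=w_d=1/(d+1)$ give the exponent $cn/(d+1)$, and $q_d=O(1/n)$ whenever $d+1\le cn/(2\ln n)$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) Here $\ln F(x)=\sqrt{\ln x}+O(1)$ and $\ln(n/(d+1))\sim2\sqrt{\ln n}$. So $\ln m$ grows like a positive power of $\ln n$, and $m/\ln n\to\infty$. Both conditions in \eqref{eq:cond} hold for large $n$, since $d\,g_0(n)=o(n)$ and $g_0(u)=o(u)$.

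(b) Since $\sum_jw_{\max\{j-h,0\}}\le h+1$, both conditions in \eqref{eq:cond} hold by construction. Moreover,
\[
F(x)\ge\kappa\min\{x,nw_d\},\qquad\kappa=\min\Big\{\frac{\eta^3}{16K^2B^3},\frac{\lambda}{4B^2}\Big\}<1 .
\]
The weights are non-increasing, so $n/(d+1)\ge nw_d$. Hence $m\ge\kappa^hnw_d$, and we take $c=2\eta^2\kappa^h$.
\end{proof}

For the original algorithm in a noisy MDP, the factor $d+1$ in Corollary~\ref{cor:log}(a) soon outweighs the slow rate. Our next result removes this factor on average over the depths, by following the branch beyond its first mistake. It also covers the common variant that recommends the most visited action in the same tree.

\begin{thm}\label{thm:avg}
\textbf{Depth-free bound for the original OLUCT.} Use the logarithmic schedule and suppose that every node has gap at least $\delta$. There are $\alpha,C,n_0>0$, depending only on $K,\gamma,\delta,C_p$, such that for $n\ge n_0$, for $1\le d\le\alpha\ln n$ and for either recommendation rule,
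\[
\frac1d\sum_{j<d}P\big(\text{failure at depth $j$ and }b(j)\ge\sqrt n\big)\le C\big(\ln^{(h-1)}n\big)^{-c_0/6}.
\]
For the most-visited rule, $b(j)\ge\sqrt n$ always holds in this range.
\end{thm}

\begin{proof}
Take $\alpha=\min\{c_0/(6\ln K),\,1/(2\ln(2K))\}$, $x=n^{1/3}$, $m=F^h(x)$ and $n$ large. The last claim follows from $b(j+1)\ge(b(j)-1)/K\ge b(j)/(2K)$.

\emph{Overestimation is rare.} Fix a non-root node $v$. If the path of a visit continues at least $h-1$ levels below $v$, its return has conditional mean at most $Q(v)+\gamma^hB\le Q(v)+\delta/8$. Every other visit creates a node fewer than $h-1$ levels below $v$, so there are at most $K^h$ of them. Suppose that $\X_u(v)>Q(v)+\delta/4$ for some $u\ge F(x)$. Since $F(x)\ge16K^hB/\delta$, the first $u$ returns then exceed their conditional means by a total of at least $u\delta/16\ge u\eta B$. The supermartingale of Lemma~\ref{lem:noise}(i), applied to the centred returns divided by $B$, bounds the probability of this by $e^{-2\eta^2F(x)}=O(n^{-c_0/3})$. Let $U$ be the event that this happens at some node of depth at most $d$. Then $P(U)=O(K^dn^{-c_0/3})=O(n^{-c_0/6})$.

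\emph{Each failure is caused by a sub-tree off the branch.} Suppose that $U$ does not occur, and that a suboptimal action $a$ is recommended at a node $v$ of depth $j<d$ with $t\ge\sqrt n-1$ selections. Let $a^*$ be optimal at $v$. There is $s\in[t/(2K),t]$ with
\[
\X_{T_a(s)}(va)>\X_{T_{a^*}(s)}(va^*)-\delta/2 .
\]
For the original rule, take $s=t$. For the most-visited rule, let $s+1$ be the last selection of $a$; then $T_a(s)\ge t/(2K)$, so the bonus of $a$ is below $\delta/2$. By Lemma~\ref{lem:count}, both counts are at least $F(x)$. The left side is thus at most $Q(va)+\delta/4$, so the estimate of $a^*$ is below $Q(va^*)-\delta/4$. By Lemma~\ref{lem:noise}(ii), $L_m(va^*)$ occurs.

\emph{Counting.} Let $M$ be the number of failures at depths $j<d$ with $b(j)\ge\sqrt n$. These depths form an initial segment, and optimal actions are unique. So the depths and actions of the first $k$ failures determine the branch up to the $k$-th failure. They therefore determine the $k$ nodes $va^*$, which are pairwise incomparable. With $\nu=dK\beta(m)$, Lemma~\ref{lem:noise}(i) gives
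\[
P(M\ge k,\ U^c)\le\binom dkK^k\beta(m)^k\le(e\nu/k)^k .
\]
We bound this by $1$ for $k\le2e\nu$ and by $e\nu2^{1-k}$ for larger $k$. Summing over $k\ge1$ gives $\E M\le4e\nu+dP(U)$. We divide by $d$ and use $\beta(m)=O\big((\ln^{(h-1)}x)^{-c_0}\big)$.
\end{proof}

\section{Worst-Case Analysis}\label{sec:lower}

We now show that Corollary~\ref{cor:fast}(b) is optimal in $n$ and $d$. A \textbf{planner} is any randomized procedure that simulates $n$ trajectories of bounded length from $s_0$, choosing actions adaptively, and outputs an action sequence. Let $\bar p_d$ and $\bar q_d$ be the suprema of its $p_d$ and $q_d$ over the MDPs in which every node has gap at least $\delta$, with $K$ and $\gamma$ fixed.

\begin{thm}\label{thm:lower}
\textbf{Lower bounds for all planners.} Let $0<\delta\le1/8$, and let $\ell\ge1$ be an integer with $\gamma^\ell\le1/3$.
\begin{enumerate}
\item[(a)] If $\bar q_d\le1/2$, then $\sum_{j\le d}\ln\frac{1}{4\bar p_j}\le32\delta^2n$. Consequently, every planner has $\bar q_d\ge\frac14e^{-32\delta^2n/(d+1)}$.
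\item[(b)] If $d\ge9\ell n/\ln n$, then $\bar q_d\to1$ as $n\to\infty$, uniformly over planners.
\end{enumerate}
\end{thm}

Part (a) uses the usual change of measure for bandits \citep{kcg}. Part (b) is in the spirit of the logarithmic overhead for computing with noisy bits \citep{frpu}.

\begin{proof}
We use MDPs whose state consists of the action sequence $v$ played so far and a fresh Bernoulli variable of mean $\mu(v)$, which is also the reward. Any means in $[0,1]$ can be realized in this way.

(a) In the base MDP, with law $P$, set $\mu(v1)=1/2$ and $\mu(va)=1/2-\delta$ for $a\ne1$. Let $z_j$ consist of $j$ actions $1$ followed by action $2$. The $j$-th alternative, with law $P_j$, raises $\mu(z_j)$ to $1/2+\delta$. This makes action $2$ optimal with gap $\delta$ at the parent of $z_j$, and reduces no other gap.

Let $G$ be the event that the first $d+1$ output actions equal $1$. Then $P(G)\ge1/2$ and $P_j(G)\le\bar p_j$ for $j\le d$. Let $N_j$ count the trajectories through $z_j$, and let $\kl$ be the Bernoulli relative entropy. The chain rule and the data processing inequality give
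\[
\E[N_j]\,\kl\big(\tfrac12-\delta,\tfrac12+\delta\big)\ge\kl\big(P(G),P_j(G)\big)\ge\tfrac12\ln\frac1{\bar p_j}-\ln2 .
\]
The divergence on the left is $2\delta\ln\frac{1+2\delta}{1-2\delta}\le16\delta^2$. The $z_j$ are pairwise incomparable, so $\sum_jN_j\le n$. Summing over $j\le d$ proves the first claim. The second follows from $\bar p_j\le\bar q_d$, and is trivial if $\bar q_d>1/2$.

(b) Call a node a \emph{fork} if $\ell$ divides its depth. Give each fork $v$ an independent uniform sign $\sigma(v)$, and set $\mu(v1)=1/2$ and $\mu(v2)=1/2+\sigma(v)/4$. At the other nodes set $\mu(v1)=1$. All remaining means are zero.

We first check the gaps. Let $R_j$ be the difference between the largest and smallest values of $V$ at depth $j$. Then $R_j\le\frac14\mathbf 1\{\ell\mid j\}+\gamma R_{j+1}$. So $R_j\le3/8$ for all $j$, and $\gamma R_{j+1}\le\gamma^\ell R_{j+\ell}\le1/8$ when $\ell\mid j$. The largest immediate mean leads by $1/4$ at a fork and by $1$ elsewhere. The corresponding action is thus optimal, with gap at least $1/8$.

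Any branch has $D=\lfloor d/\ell\rfloor+1\ge9n/\ln n$ forks of depth at most $d$. The signs along the optimal branch are independent and uniform. By Hoeffding's inequality, fewer than $D/4$ of them are negative with probability at most $e^{-D/8}$. Outside this event, a correct output must take action $1$ at $k\ge D/4$ of its forks, and all of these must be negative.

Now condition on the observations and the randomness of the planner. This fixes the output, which we may suppose takes action $1$ at $k\ge D/4$ forks. The likelihood factorizes, so the signs remain independent. If action $2$ was sampled $N$ times at a fork, its sign is positive with conditional probability at least $1/(1+3^N)\ge3^{-N}/2$. The nodes $v2$ at our $k$ forks are pairwise incomparable, so their counts satisfy $N_1+\dots+N_k\le n$. By convexity, all $k$ signs are negative with conditional probability at most
\[
\exp\Big(-\frac12\sum_i3^{-N_i}\Big)\le\exp\Big(-\frac k2\,3^{-n/k}\Big)\le\exp\Big(-\frac D8\,3^{-4n/D}\Big)\le\exp\Big(-\frac{D}{8\sqrt n}\Big),
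\]
where we used $4\ln3/9<1/2$. Averaged over the signs, the probability of success is at most $e^{-D/8}+e^{-D/(8\sqrt n)}$, which tends to zero.
\end{proof}

\begin{cor}\label{cor:iff}
\textbf{Achievable decay with depth.} Let $0<\delta\le1/8$, and let $(w_d)$ be positive and non-increasing. There exist $c>0$ and planners, one for each $n$, such that
\[
\liminf_{n\to\infty}\frac1n\ln\frac1{\bar p_d}\ge cw_d\quad\text{for every }d
\]
if and only if $\sum_dw_d<\infty$.
\end{cor}

\begin{proof}
If the sum is finite, we normalize the weights and apply Corollary~\ref{cor:fast}(b). Conversely, the inequalities give $\bar q_d\le\sum_{j\le d}\bar p_j\to0$. Theorem~\ref{thm:lower}(a) then yields $c\sum_{j\le d}w_j\le32\delta^2$ for every $d$.
\end{proof}

For instance, an exponent of order $n/(d\ln^2d)$ is achievable at all depths $d\ge2$ at once, and one of order $n/(d\ln d)$ is not.

\section{Conclusion}

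The guarantee for open loop execution need not lose a logarithm at each level. With gaps bounded below, the best worst-case error exponent up to depth $d$ has order $n/(d+1)$, and the largest reliable depth has order $n/\ln n$. OLUCT attains both after a change of its exploration term alone.

These orders hide constants depending on $K$, $\gamma$ and $\delta$, which we do not claim to be optimal. For the logarithmic schedule the unconditional rate remains slow, and the budget needed before it applies can be enormous \citep{cm,om}. Theorem~\ref{thm:main} uses the smallest gap along the optimal branch up to depth $d$, whereas \eqref{eq:old} involves only the gap at depth $d$. Like \eqref{eq:old}, our results concern optimality at a node, and not in the state actually reached. Open questions include adapting the capped schedule to unknown gaps, and obtaining state-wise guarantees from a re-planning criterion.

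\end{document}
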